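\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm}

\newcommand{\tr}{\mathrm{tr}\,}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\A}{\bm{A}}
\newcommand{\G}{\bm{G}}
\newcommand{\R}{\bm{R}}
\newcommand{\y}{\bm{y}}
\newcommand{\f}{\bm{f}}
\newcommand{\ba}{\bm{a}}
\newcommand{\bb}{\bm{b}}
\newcommand{\bc}{\bm{c}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bl}{{\bm{\lambda}}}
\newcommand{\bd}{{\bm{\delta}}}
\newcommand{\cD}{\mathcal{D}}

\newtheorem{remm}{Remark}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}

\begin{document}

\title{SPICE Without a Grid:\\ The Lasso Limit and Its Exact Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Rojas, Katselis and Hjalmarsson identified the limit of the SPICE
iterations on a fixed finite dictionary with a Lasso-type estimator. We
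extend this result to continuous dictionaries and, uniformly, to
arbitrarily fine grids. The iterations are given an arbitrarily small
floor on the factor by which a power may shrink in one step. For almost
every data vector, and from every smooth positive initialization, they
solve the off-the-grid LAD-Lasso or square-root Lasso, even when the
limiting covariance matrix is singular. For spectral lines with arbitrary
sampling times and different noise variances, the error in the cost after
$i$ iterations on a grid of spacing $1/K$ is $O(\log n/n)$, where
$n=\min\{i,K^2\}$. Without a grid, the error in the Lasso cost is
$(\theta+o(1))/i$, with a constant $\theta$ given explicitly by the Lasso
solutions.
\end{abstract}

\section{Introduction}

\IEEEPARstart{T}{he} frequencies in a spectral line estimation problem are
continuous parameters. Sparse estimation methods usually confine them to a
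grid, which has to be fine if the estimates are to be accurate. It is
therefore important to know which properties of such a method survive the
refinement of the grid.

SPICE \cite{SBL} is a grid-based method that fits a covariance model by
multiplicative updates of the signal and noise powers. Rojas, Katselis and
Hjalmarsson \cite[Theorems~1 and~2]{RKH} identified its limit with a
LAD-Lasso estimate when the noise variances may differ, and with what is
now called a square-root Lasso estimate when they are equal. Their
derivation concerns a fixed finite dictionary, assumes a non-singular
covariance matrix, and takes the convergence of the iterations from
\cite{SBL}. Related equivalences appear in \cite{BS,SZL,SAJ}. Yang and Xie
\cite{YX} removed the grid from the equivalence between the two
\emph{optimization problems}, for samples taken on a subset of a uniform
lattice. They solve the gridless problem by semidefinite programming, so
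their result does not describe the SPICE \emph{iterations}.

These iterations have close relatives in other fields. One is Lawson's
algorithm for Chebyshev approximation \cite{RU}, whose linear convergence
on finite sets was studied by Cline \cite{Cline}. Another is the
multiplicative algorithm of experiment design, analyzed in \cite{Yu} for
finite design spaces and non-singular moment matrices, and considered for
continuous $D$-optimal designs in \cite{DGN}. A third is iteratively
reweighted least squares, for which Straszak and Vishnoi \cite{SV} proved
convergence under a damping that depends on the finite dictionary and on
the target accuracy. On a continuum, the closest result that we know is
due to Chizat \cite{Chizat}, who obtained the rate $O(\log i/i)$ for
entropic gradient steps, with a small enough step size, on a convex loss
with Lipschitz gradient. It does not cover SPICE, which is not such a
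gradient method and whose cost is not smooth at singular covariance
matrices. Without a grid, singular limits occur for a set of data of
positive measure (Section~\ref{sec:example}).

Here we prove the statement of \cite{RKH} about the limit of the
iterations for continuous dictionaries, and make it quantitative. For
almost every data vector we obtain the following results.
\begin{itemize}
\item For any smooth dictionary, the iterations solve the off-the-grid
Lasso problem. The number of iterations and the size of the grid may tend
to infinity in any manner (Theorem~\ref{thm:limit}).
\item For analytic dictionaries with one parameter and finitely many
active dual constraints, the error is $O(\log n/n)$ with
$n=\min\{i,K^2\}$, and the constant does not depend on the grid
(Theorem~\ref{thm:uniform}).
\item In the same setting and without a grid, $i$ times the error
converges to an explicit constant (Theorem~\ref{thm:exact}).
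\end{itemize}
The finiteness condition always holds for spectral lines with different
variances, which is the setting of \cite[Theorem~1]{RKH}. We do not assume
uniqueness of the Lasso solution, separation of the frequencies, or a
non-degenerate dual certificate as in \cite{DP}. We do make one change to
the algorithm: the factor multiplying a power is not allowed to fall below
a number $\eta>0$, which may be as small as desired. Its role is discussed
in Remarks~\ref{rem:floor} and~\ref{rem:snap}.

Section~\ref{sec:problem} sets up the model and the iterations, and
Section~\ref{sec:analysis} derives the three theorems.
Section~\ref{sec:example} applies them to spectral lines, and
Section~\ref{sec:conclusion} closes with open questions. A genericity
lemma is proved in the Appendix.

\emph{Notation:} We regard $\mathbb{C}^N$ as a real vector space with inner
product $\ip{\bu}{\bv}=\operatorname{Re}\bu^H\bv$ and Euclidean norm
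$|\cdot|$. Spans and orthogonality are understood in this sense. For a
vector measure $\bc$, $|\bc|$ is its variation measure and $\|\bc\|$ is the
total mass of $|\bc|$. Measures converge in the weak sense, that is,
against continuous functions. ``Almost every $\y$'' refers to Lebesgue
measure, and so implies probability one under non-degenerate Gaussian
noise.

\section{Problem Formulation and SPICE Iterations}\label{sec:problem}

Let $\y\in\mathbb{C}^N$ be the data, and let $\ba(x)\in\mathbb{C}^N$,
$x\in\Theta:=[0,1]^d$, be a dictionary of unit vectors. The noise is
described by a finite set $J$ of additional indices. On the disjoint union
$X:=\Theta\sqcup J$ we put $\A(x):=\ba(x)$ for $x\in\Theta$, and we
consider two noise models.
\begin{itemize}
\item \emph{Different variances:} $J$ has $N$ elements, at which $\A$
equals the $N$ columns of the identity matrix $\bm{I}$.
\item \emph{Equal variances:} $J$ has one element, at which
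$\A=N^{-1/2}\bm{I}$.
\end{itemize}
Let $\G:=\A\A^H$. The analysis applies to every family
$\A:X\to\mathbb{C}^{N\times r}$ (padded with zero columns where necessary)
that is $C^\infty$ on a neighborhood of $\Theta$ and for which
$\sum_{x\in J}\G(x)$ is positive definite.

A power spectrum is a finite measure $\mu\ge0$ on $X$. Define
\begin{align*}
\R(\mu):=\int\G\,d\mu,\qquad g(\mu):=\y^H\R(\mu)^{-1}\y+\mu(X).
\end{align*}
In both noise models $\tr\G=1$, so the SPICE criterion
$\|\R^{-1/2}(\y\y^H-\R)\|_F^2$, evaluated at $\R=|\y|\R(\mu)$, equals
$|\y|g(\mu)-2|\y|^2$. We therefore work with $g$.

For an integer $K\ge2$, let $\tau_K$ give mass $K^{-d}$ to each point of
$\{0,1/K,\dots,1\}^d$ and mass $1$ to each point of $J$. For $K=\infty$,
replace the grid part by Lebesgue measure on $\Theta$. Fix $\eta\in(0,1)$
and a positive function $p_0$ on $X$ that is $C^2$ on $\Theta$. The
function $p_0$ may depend on $\y$, but not on $K$. The iterations are
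\begin{equation}\label{eq:spice}
\begin{aligned}
\mu_i&:=p_i\tau_K, &\quad \bl_i&:=\R(\mu_i)^{-1}\y, &\quad
\f_i(x)&:=\A(x)^H\bl_i,\\
p_{i+1}&:=p_iq_i, &\quad q_i&:=\max\{|\f_i|,\eta\}.
\end{aligned}
\end{equation}
The dependence on $K$ is left implicit. Notice that $p_i$ is defined on
all of $X$, although only its values on the support of $\tau_K$ enter the
computation. The amplitude estimate is $\bc_i:=\f_i\mu_i$, and it satisfies
$\int\A\,d\bc_i=\y$.

\begin{remm}
For $\eta=0$ and finite $K$, \eqref{eq:spice} is SPICE in the form of
\cite[Eq.~(10)]{SZL}, or its equal-variance variant. Its powers differ
from those in \cite{SBL,RKH} only by a common normalizing factor. The
floor $\eta$ acts on the multiplier, so powers can still tend to zero
geometrically, and the cost function is unchanged.
\end{remm}

Write $\f_\bl:=\A^H\bl$ and $P_\bl:=|\f_\bl|^2$. The Lasso-type problem and
its dual are
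\begin{align}\label{eq:lasso}
M:=\min\Big\{\|\bc\|:\int\A\,d\bc=\y\Big\}
=\max\big\{\ip{\y}{\bl}:P_\bl\le1\text{ on }X\big\}.
\end{align}
This is the duality between an atomic norm on $\mathbb{C}^N$ and its dual
norm, and both optima are attained. Eliminating the part of $\bc$ on $J$
turns the minimization into
\begin{align*}
\min_{s}\ \Big\|\y-\int_\Theta\ba\,ds\Big\|_1+\|s\|
\qquad\text{or}\qquad
\min_{s}\ \sqrt N\,\Big|\y-\int_\Theta\ba\,ds\Big|+\|s\|
\end{align*}
over complex measures $s$ on $\Theta$. These are the off-the-grid LAD-Lasso
(different variances) and square-root Lasso (equal variances).

Let $\bl_*$ be a dual maximizer, with associated functions $\f_*$ and
$P_*$, and put $V:=1-P_*\ge0$. The zeros of $V$ in $X$ are called
\emph{contact points}. Every feasible $\bc$ satisfies
$M=\int\ip{\f_*}{d\bc}\le\|\bc\|$. Hence the minimizers in \eqref{eq:lasso}
are exactly the measures
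\begin{align}\label{eq:kkt}
\bc=\f_*\mu\quad\text{with}\quad \mu\ge0,\quad\int V\,d\mu=0,\quad
\R(\mu)\bl_*=\y,
\end{align}
and for them $\mu=|\bc|$.

\section{Analysis of the Iterations}\label{sec:analysis}

Throughout, $C$ and $\gamma$ denote positive constants that may change from
line to line. They may depend on $\A$, $\y$, $p_0$ and $\eta$, but not on
the iteration number or on $K$.

The main difficulty is that the descent of $g$ does not by itself control
$\bl_i$ when $\R(\mu_i)$ approaches a singular matrix. We will show that a
peak of $p_i$ cannot become much narrower than $i^{-1/2}$. The descent then
controls the slope of $|\f_i|$ at the peaks as well as its value, and for
almost every $\y$ this determines $\bl_i$.

\subsection{Descent and generic data}

Let $g_i:=g(\mu_i)$, $P_i:=|\f_i|^2$, and
\begin{align*}
E_i:=\ip{\y}{\bl_i}=\int P_i\,d\mu_i,\qquad
D_i:=\int(|\f_i|-1)^2d\mu_i.
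\end{align*}
If $\int\A\bu\,d\mu=\y$, the Cauchy--Schwarz inequality gives
$\y^H\R(\mu)^{-1}\y\le\int|\bu|^2d\mu$; this is the variational formula
used in \cite{RKH}. Taking $\mu=\mu_{i+1}$ and $\bu=\f_i/q_i$, we obtain
\begin{align}\label{eq:descent}
g_i-g_{i+1}\ge\int(1-q_i)(1-P_i/q_i)\,d\mu_i\ge(1-\eta)D_i.
\end{align}
Indeed, the integrand equals $(1-|\f_i|)^2$ where $|\f_i|\ge\eta$, and is at
least $(1-\eta)(1-|\f_i|)$ elsewhere. The noise part of $\R(\mu_0)$ is
positive definite and independent of $K$, so $g_0\le C$. Therefore
\begin{align}\label{eq:basic}
g_i\le C,\qquad\sum_iD_i\le C,\qquad 2M\le2\|\bc_i\|=g_i-D_i.
\end{align}
The last calculation shows more generally that $g\ge2M$.

To treat the interior and the boundary of $\Theta$ together, let $\cD$ be
the vector of operators $x^{(l)}(1-x^{(l)})\,\partial/\partial x^{(l)}$,
where $x^{(1)},\dots,x^{(d)}$ are the coordinates on $\Theta$, and let
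$\cD=0$ on $J$. Call $\bl$ \emph{stationary} if $\R(\mu)\bl=\y$ for some
$\mu\ge0$ carried by $\{P_\bl=1,\ \cD P_\bl=0\}$. By \eqref{eq:kkt}, every
dual maximizer is stationary. We will use Carath\'eodory's theorem in the
following form: the integral of an integrable vector function against a
finite measure is a finite non-negative combination of its values on any
set of full measure.

\begin{lem}\label{lem:generic}
Outside a null set of vectors $\y$, which depends only on $\A$, the
following statements hold.
\begin{itemize}
\item[(a)] Let $\y=\sum_k\A(x_k)\bu_k$ be a finite sum. If
$\f_\bd(x_k)=0$ and $\ip{\bu_k}{\cD\f_\bd(x_k)}=0$ for all $k$, then
$\bd=0$.
\item[(b)] Two stationary vectors with the same value of $\ip{\y}{\cdot}$
are equal. In particular, $\bl_*$ is unique.
\item[(c)] Suppose that
\begin{equation}\tag{H}\label{eq:H}
d=1,\quad \A\text{ is real analytic near }\Theta,\quad
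\text{and the contact set is finite.}
\end{equation}
Let $x_k$ be the contact points, $\bb_k:=\G(x_k)\bl_*$, and $L$ the span of
the $\bb_k$. For $x_k\in\Theta$, let $\nu_k$ be the order of the zero of
$V$ at $x_k$. Whenever $\y=\sum_km_k\bb_k$ with $m_k\ge0$, the $\bb_k$ with
$m_k>0$ span $L$. Moreover, for $\bw\perp L$, the function
$\ip{\bw}{\G(x)\bl_*}$ vanishes at $x_k\in\Theta$ to order at least
$\nu_k-1$ if $x_k$ is interior, and at least $\nu_k$ if $x_k$ is an
endpoint.
\end{itemize}
\end{lem}

The proof is in the Appendix. From now on $\y$ lies outside this null set.
Part (a) implies that, for all $i$, $K$ and $\bd$,
\begin{align}\label{eq:coercive}
\gamma|\bd|\le\int\big(|\f_\bd|+|\ip{\f_i}{\cD\f_\bd}|\big)\,d\mu_i.
\end{align}
Otherwise there would be a sequence of iterates and of unit vectors,
converging to some $\bd$, along which the integral tends to zero. The
images of these $\mu_i$ under $x\mapsto(x,\f_i(x))$ have bounded masses and
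bounded second moments, by \eqref{eq:basic}. A subsequence therefore
converges to a measure $\rho$ on $X\times\mathbb{C}^r$, together with the
integrals of all continuous functions of linear growth. Thus
$\y=\int\A(x)\bu\,d\rho$, while $\f_\bd(x)=0$ and
$\ip{\bu}{\cD\f_\bd(x)}=0$ on the support of $\rho$. Carath\'eodory's
theorem and (a) give $\bd=0$, a contradiction.

\subsection{The slopes at the peaks}

Let $S_i:=\int|\cD P_i|\,d\mu_i$. Choosing $\bd=\bl_i$ in
\eqref{eq:coercive} gives
\begin{align}\label{eq:lamS}
|\bl_i|\le C(1+S_i).
\end{align}
We now bound $S_i$ in terms of $D_i$ and
\begin{align*}
\kappa_i:=1+\sum_{l<i}(1+|\bl_l|^2)\ge i+1.
\end{align*}
Fix a coordinate direction $e$, and denote derivatives along it by primes.
We have $|P_i'|\le C|\bl_i||\f_i|$ and $P_i''\ge-C|\bl_i||\f_i|$. Hence
$(\log|\f_i|)''\ge-C(1+|\bl_i|^2)$ where $|\f_i|>\eta/2$. Where
$|\f_i|<\eta$, the function $\log q_i$ is constant. Convexity is a local
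property and is preserved under maxima, so summing over the iterations
shows that
\begin{align}\label{eq:semi}
\log p_i+C\kappa_i|x|^2\ \text{ is convex along every coordinate line.}
\end{align}
Likewise, $\log q_i$ is $C|\bl_i|$-Lipschitz and $\log p_i$ is
$C\kappa_i$-Lipschitz on $\Theta$.

Call $h$ \emph{admissible} if $0<h\le\kappa_i^{-1/2}/4$ and, when $K$ is
finite, $Kh$ is an integer. Let $\Theta_h:=\{x:x\pm he\in\Theta\}$. By
\eqref{eq:semi}, $p_i(x+he)p_i(x-he)\ge\gamma p_i(x)^2$ on $\Theta_h$. One
of the two points $x\pm he$, which we denote by $\hat x$, therefore
satisfies $p_i(\hat x)\ge\gamma p_i(x)$. Both shifts preserve $\tau_K$, so
for every $\phi\ge0$,
\begin{align}\label{eq:shift}
\int_{\Theta_h}\phi(\hat x)\,d\mu_i(x)\le C\int\phi\,d\mu_i.
\end{align}
On $\Theta_h$, Taylor's formula gives
\begin{align*}
h|\f_i'(x)|&\le|\f_i(\hat x)|+|\f_i(x)|+Ch^2|\bl_i|,\\
h|P_i'(x)|&\le|P_i(\hat x)-1|+|P_i(x)-1|+Ch^2|\bl_i|^2.
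\end{align*}
Outside $\Theta_h$, the coefficient of this derivative in $\cD$ is at most
$h$. Take the $L^2(\mu_i)$ norm of the first inequality and the
$L^1(\mu_i)$ norm of the second, apply \eqref{eq:shift}, and sum over the
directions. Since $|\cD P_i|\le2|\f_i||\cD\f_i|$, $\int P_i\,d\mu_i\le C$
and $\int|P_i-1|\,d\mu_i\le C\sqrt{D_i}$, the results are
\begin{align}
S_i&\le C\big(h^{-1}+h|\bl_i|\big),\label{eq:S1}\\
S_i&\le C\big(h^{-1}\sqrt{D_i}+h|\bl_i|^2\big).\label{eq:S2}
\end{align}

We use these with two constants $0<\epsilon_2\le\epsilon_1\le1/4$. Suppose
that $\kappa_i\le\epsilon_2^2K^2$, which is no restriction if $K=\infty$.
For $l=1,2$ there is then an admissible $h_l$ with
$\epsilon_l/2\le h_l\sqrt{\kappa_i}\le\epsilon_l$. First fix $\epsilon_1$ so
small that the last term of \eqref{eq:S1}, with $h=h_1$, can be absorbed
into the left side of \eqref{eq:lamS}. This gives
$|\bl_i|\le C\sqrt{\kappa_i}$ with $C$ independent of $\epsilon_2$, and so
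$h_2|\bl_i|^2\le C\epsilon_2|\bl_i|$. Next fix $\epsilon_2$ so small that
the last term of \eqref{eq:S2}, with $h=h_2$, can be absorbed in the same
way. We obtain $|\bl_i|^2\le C(1+\kappa_iD_i)$. Inserting this into
\eqref{eq:S2} and into the definition of $\kappa_{i+1}$, and using
$D_i\le C$, we find
\begin{align*}
S_i^2\le C(\kappa_iD_i+\kappa_i^{-1}),\qquad
\kappa_{i+1}\le(1+CD_i)\kappa_i+C.
\end{align*}
Because $\sum_iD_i\le C$, this recursion gives $\kappa_i\le C_1(i+1)$ for a
fixed $C_1$, provided that $\kappa_l\le\epsilon_2^2K^2$ for all $l<i$. Put
$\gamma_0:=\epsilon_2^2/C_1$. By induction on $i$,
\begin{align}\label{eq:slope}
\kappa_i\le C(i+1),\qquad S_i^2\le C\Big((i+1)D_i+\frac1{i+1}\Big)
\qquad\text{whenever } i+1\le\gamma_0K^2.
\end{align}

\subsection{The limit}

Consider first $K=\infty$, and let $g_\infty:=\lim_ig_i$. By
\eqref{eq:basic} and \eqref{eq:slope}, $\sum_iS_i^2/(i+1)<\infty$.
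Kronecker's lemma gives $n^{-1}\sum_{i<n}S_i^2\to0$. Hence $S_i\to0$ along
a set $\mathcal I$ of iterations of density one, and by \eqref{eq:lamS} the
vectors $\bl_i$, $i\in\mathcal I$, are bounded.

Let $(\mu,\bl)$ be a cluster point of $(\mu_i,\bl_i)$ along $\mathcal I$.
Then $\R(\mu)\bl=\y$. Since $D_i$ and $S_i$ tend to zero, $\mu$ is carried
by $\{P_\bl=1,\ \cD P_\bl=0\}$. Thus $\bl$ is stationary, and
$\ip{\y}{\bl}=\mu(X)=g_\infty/2$. By Lemma~\ref{lem:generic}(b) there is
only one such vector, so $\bl_i\to\bl$ along $\mathcal I$.

Suppose that $P_\bl>1$ somewhere. Then, on a set of positive
$\tau_\infty$-measure, $q_i\ge1+\gamma$ for all large $i\in\mathcal I$,
while $q_i\ge\eta$ for the other $i$. On that set
\begin{align*}
p_n\ge p_0\,(1+\gamma)^{n-o(n)}\eta^{o(n)}\to\infty
\end{align*}
uniformly, which contradicts $\mu_n(X)\le C$. So $\bl$ is dual feasible and
$g_\infty/2\le M$. In view of \eqref{eq:basic}, $g_\infty=2M$.

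For a fixed $i$, induction and the convergence of Riemann sums show that,
as $K\to\infty$, the quantities $p_i$ (uniformly on $X$), $\bl_i$ and $g_i$
tend to their values for $K=\infty$. Since $g_i$ is non-increasing in $i$
on every grid, it follows that $g_i\to2M$ as $\min\{i,K\}\to\infty$.

Finally, $\int\ip{\f_i}{\f_*}\,d\mu_i=\ip{\y}{\bl_*}=M$, which gives the
identity
\begin{align}\label{eq:gap}
\Gamma_i:=g_i-2M=\int|\f_i-\f_*|^2d\mu_i+\int V\,d\mu_i.
\end{align}
When $\Gamma_i\to0$, we thus have $\|\bc_i-\f_*\mu_i\|\to0$, and every
cluster point of the bounded family $(\mu_i,\bc_i)$ satisfies
\eqref{eq:kkt}. We have proved our first result.

\begin{thm}\label{thm:limit}
For almost every $\y$, the following holds for every $\eta\in(0,1)$ and
every positive $C^2$ initialization $p_0$. As $\min\{i,K\}\to\infty$, with
$K=\infty$ allowed, the iterations \eqref{eq:spice} satisfy
\begin{align*}
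g_i\to\inf g=2M,\qquad\|\bc_i\|\to M.
\end{align*}
Every cluster point of $(\mu_i,\bc_i)$ has the form $(|\bc|,\bc)$, where
$\bc$ is a minimizer in \eqref{eq:lasso}. If this minimizer is unique, then
$\bc_i\to\bc$ and $\mu_i\to|\bc|$.
\end{thm}

\subsection{A rate valid on all grids}

Assume \eqref{eq:H}, and use the notation of Lemma~\ref{lem:generic}(c).
By \eqref{eq:kkt}, the moduli of the amplitudes of the Lasso solutions form
the polytope
\begin{align*}
\mathcal M:=\Big\{(m_k):m_k\ge0,\ \sum_km_k\bb_k=\y\Big\}.
\end{align*}
At interior contact points $\nu_k\ge2$, and so $\nu_k-1\ge\nu_k/2$.
Consequently, on all of $X$,
\begin{align}\label{eq:sqrtV}
|\cD P_*|\le C\sqrt V,\qquad
|\ip{\bw}{\G\bl_*}|\le C|\bw|\sqrt V\quad(\bw\perp L).
\end{align}

Let $\bd_i:=\bl_i-\bl_*$, and let $\bv_i$ be its orthogonal projection onto
$L$. In the following estimates, $K$ is large or infinite, and all
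iteration numbers lie in the range of \eqref{eq:slope}. Apply
\eqref{eq:coercive} to $\bd_i$, using
\begin{align*}
\ip{\f_i}{\cD(\f_i-\f_*)}
=\tfrac12\cD P_i-\tfrac12\cD P_*-\ip{\f_i-\f_*}{\cD\f_*}.
\end{align*}
By \eqref{eq:gap} and \eqref{eq:sqrtV}, this gives
$|\bd_i|\le C(S_i+\sqrt{\Gamma_i})$. Hence, for $i\ge1$,
\begin{align}\label{eq:delta}
|\bd_i|^2\le C(iD_i+i^{-1}+\Gamma_i).
\end{align}

The component $\bv_i$ obeys a better bound. For large $i$ and $K$,
\begin{align*}
\int|\ip{\bv}{\G\bl_*}|\,d\mu_i\ge\gamma|\bv|\qquad(\bv\in L).
\end{align*}
Otherwise Theorem~\ref{thm:limit} would produce a point of $\mathcal M$ and
a unit vector in $L$ orthogonal to all $\bb_k$ with $m_k>0$, contrary to
Lemma~\ref{lem:generic}(c). Integrating the absolute value of
\begin{align*}
2\ip{\bv_i}{\G\bl_*}
=(P_i-1)+V-|\f_i-\f_*|^2-2\ip{\bd_i-\bv_i}{\G\bl_*},
\end{align*}
we deduce that, for all $i$ beyond a threshold independent of $K$,
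\begin{align}\label{eq:v}
|\bv_i|\le C\big(\sqrt{D_i}+\Gamma_i+|\bd_i|\sqrt{\Gamma_i}\big).
\end{align}
The earlier $\bv_i$ are bounded, by \eqref{eq:slope}. Combining
\eqref{eq:delta} and \eqref{eq:v} gives
$|\bv_i|^2\le C(D_i+i^{-2}+\Gamma_i^2+iD_i\Gamma_i)$. By
\eqref{eq:descent}, $D_i\Gamma_i\le C(\Gamma_i^2-\Gamma_{i+1}^2)$, so
summation by parts yields
\begin{align}\label{eq:vsum}
\sum_{i<n}|\bv_i|^2\le C+C\sum_{i<n}\Gamma_i^2.
\end{align}

Now fix $(m_k)\in\mathcal M$ and consider $\sum_km_k\log p_i(x_k)$. A
logarithmic potential of this kind is standard for multiplicative updates,
and is used in \cite{SV}. We have
$|\f_i(x_k)|\ge\ip{\f_i(x_k)}{\f_*(x_k)}=1+\ip{\bv_i}{\bb_k}$, and
$\log\max\{1+t,\eta\}\ge t-Ct^2$ for all real $t$. Therefore
\begin{align*}
\sum_km_k\log q_i(x_k)\ge\ip{\bd_i}{\y}-C|\bv_i|^2=E_i-M-C|\bv_i|^2.
\end{align*}
Furthermore, $E_i-\mu_i(X)=D_i+2\int(|\f_i|-1)\,d\mu_i$ and
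$0\le q_i-|\f_i|\le C(|\f_i|-1)^2$. It follows that
\begin{align*}
E_i-M=\tfrac12\Gamma_i+\mu_{i+1}(X)-\mu_i(X)+O(D_i).
\end{align*}
Summing over $i<n$ and using \eqref{eq:basic} and \eqref{eq:vsum}, we arrive
at
\begin{align}\label{eq:key}
\sum_{i<n}\Gamma_i\le2\sum_km_k\log p_n(x_k)+C+C\sum_{i<n}\Gamma_i^2.
\end{align}

We claim that $p_n\le Cn$ on $X$ for $n\ge2$. On $J$ this follows from
$\mu_n(X)\le C$. If $K\ge n$, the points within distance $1/n$ of any
$x\in\Theta$ have $\tau_K$-measure at least $1/(2n)$. At these points
$p_n\ge\gamma p_n(x)$, because $\log p_n$ is $Cn$-Lipschitz, and the claim
follows. If $K<n$, then $p_n\le CK\le Cn$ on the grid. By \eqref{eq:semi},
the value of $\log p_n$ between two adjacent grid points exceeds the larger
of its values at these points by at most $C\kappa_n/K^2\le C$. This proves
the claim.

By Theorem~\ref{thm:limit}, $C\Gamma_i\le1/2$ for large $i$ and $K$. The
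last sum in \eqref{eq:key} can thus be absorbed into the left side, and
\begin{align}\label{eq:logsum}
n\Gamma_n\le\sum_{i<n}\Gamma_i\le C\log n,\qquad 2\le n\le\gamma_0K^2-1.
\end{align}
Later iterations are covered by the monotonicity of $\Gamma_i$, and the
finitely many small values of $K$ by enlarging $C$. This establishes the
following bound.

\begin{thm}\label{thm:uniform}
For almost every $\y$ for which \eqref{eq:H} holds, and for all $\eta$ and
$p_0$ as in Theorem~\ref{thm:limit}, there is a constant $C$ such that
\begin{align*}
0\le2(\|\bc_i\|-M)\le g_i-2M\le C\,\frac{\log n}{n},
\qquad n:=\min\{i,K^2\},
\end{align*}
for all $i\ge2$ and all $K\in\{2,3,\dots,\infty\}$.
\end{thm}

\subsection{The exact rate}

Keep \eqref{eq:H}, and let $K=\infty$. Set $1/\nu_k:=0$ for the contact
points in $J$, and define
\begin{align}\label{eq:theta}
\theta:=\min_{(m_k)\in\mathcal M}\ \sum_k\frac{m_k}{\nu_k}.
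\end{align}
From \eqref{eq:descent}, \eqref{eq:logsum} and summation by parts,
$\sum_{i<n}iD_i=O(\log n)$. Since $\sqrt{D_i}\le iD_i+1/i$, the bounds
\eqref{eq:delta}, \eqref{eq:v} and \eqref{eq:logsum} then imply
\begin{align}\label{eq:sums}
\sum_{i<n}\big(|\bd_i|^2+|\bv_i|\big)=O(\log n),\qquad
\sum_i\Gamma_i^2<\infty.
\end{align}
These estimates determine the shape of $p_n$ near the contact points.

Choose small disjoint closed intervals $U_k$ that are neighborhoods in
$\Theta$ of the points $x_k\in\Theta$, and on which $P_*>\eta^2$. Put
$U_k:=\{x_k\}$ for $x_k\in J$. On an interval $U_k$, the function
\begin{align*}
\log q_i-\tfrac12\log P_*-\ip{\bd_i}{\G\bl_*}/P_*
\end{align*}
is $C|\bd_i|^2$-Lipschitz. For $|\bd_i|$ below a fixed small threshold, the
floor is inactive on $U_k$, and this is Taylor's formula in $\bd_i$ for the
derivative in $x$. Above the threshold, each of the three terms has
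Lipschitz constant at most $C(1+|\bd_i|)\le C|\bd_i|^2$. Summing, and
writing $z:=x-x_k$, we get from \eqref{eq:sums}
\begin{align}\label{eq:shape}
\log\frac{p_n(x)}{p_n(x_k)}
=\frac n2\log P_*(x)+\frac{\ip{\bw_n}{\G(x)\bl_*}}{P_*(x)}+O(|z|\log n).
\end{align}
Here $\bw_n:=\sum_{i<n}(\bd_i-\bv_i)$ is orthogonal to $L$, and
$|\bw_n|\le C\sqrt{n\log n}$ by the Cauchy--Schwarz inequality.

Write $\nu:=\nu_k$, $V=2a|z|^\nu(1+O(|z|))$ with $a>0$, and
$u:=n^{1/\nu}z$. Below, $\alpha>0$ is a sufficiently small fixed exponent.
In the range $|u|^\nu\le\log^2n$, the right side of \eqref{eq:shape} equals
\begin{align*}
-a|u|^\nu+\beta_nu+O(n^{-\alpha}),\qquad|\beta_n|\le C\sqrt{\log n},
\end{align*}
where $\beta_n=0$ unless $x_k$ is interior and $\nu=2$. Indeed, in all other
cases Lemma~\ref{lem:generic}(c) shows that the term with $\bw_n$ vanishes
to an order greater than $\nu/2$, and it is therefore $O(n^{-\alpha})$. In
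the remaining case, its linear part defines $\beta_nu$, and the rest is
$O(|\bw_n|z^2)$.

In the range $|u|^\nu>\log^2n$, \eqref{eq:sqrtV} bounds the term with
$\bw_n$ by $C\sqrt{\log n}\,|u|^{\nu/2}=o(|u|^\nu)$, and the last term of
\eqref{eq:shape} is also $o(|u|^\nu)$. If $U_k$ is small and $n$ is large,
the right side of \eqref{eq:shape} is thus at most $-a|u|^\nu/2$. So is
$-a|u|^\nu+\beta_nu$. This range therefore contributes less than any
negative power of $n$ to the integrals that follow.

Let $Z_n:=\int e^{-a|u|^\nu+\beta_nu}du$, taken over the real line for an
interior point and over the appropriate half-line for an endpoint. Then
$Z_n\ge\gamma$, and a Gamma or Gaussian integral gives
\begin{align*}
\frac1{Z_n}\int a|u|^\nu e^{-a|u|^\nu+\beta_nu}du
=\frac1\nu+\frac{\beta_n^2}{4a}\ge\frac1\nu.
\end{align*}
Integrating $p_n$ over $U_k$ gives
$\mu_n(U_k)=(1+O(n^{-\alpha}))\,n^{-1/\nu}p_n(x_k)Z_n$. Integrating $Vp_n$
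in the same way, we conclude that
\begin{align}\label{eq:local}
p_n(x_k)\le Cn^{1/\nu_k},\qquad
n\int_{U_k}V\,d\mu_n\ge\frac{2\mu_n(U_k)}{\nu_k}-Cn^{-\alpha}.
\end{align}
Both inequalities also hold, trivially, for $x_k\in J$.

Insert the first inequality into \eqref{eq:key}, with $(m_k)$ attaining the
minimum in \eqref{eq:theta}. By \eqref{eq:sums},
\begin{align}\label{eq:upper}
\sum_{i<n}\Gamma_i\le2\theta\log n+C.
\end{align}
For a matching lower bound, linear programming duality provides a vector
$\bm\zeta$ with $\ip{\bm\zeta}{\bb_k}\le1/\nu_k$ for all $k$ and
$\ip{\bm\zeta}{\y}=\theta$. By \eqref{eq:gap},
$\y=\int\G\bl_*\,d\mu_n+O(\sqrt{\Gamma_n})$. On an interval $U_k$ we have
$|\G\bl_*-\bb_k|\le CV^{1/\nu_k}$, and outside the sets $U_k$ we have
$V\ge\gamma$. H\"older's inequality and \eqref{eq:logsum} therefore give
$\y=\sum_k\mu_n(U_k)\bb_k+O(n^{-\alpha})$. Taking the inner product with
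$\bm\zeta$ shows that $\sum_k\mu_n(U_k)/\nu_k\ge\theta-Cn^{-\alpha}$. By
\eqref{eq:gap} and \eqref{eq:local},
\begin{align}\label{eq:lower}
\Gamma_n\ge2\theta/n-Cn^{-1-\alpha}.
\end{align}

The series $\sum_{i\ge1}(\Gamma_i-2\theta/i)$ has summable negative parts by
\eqref{eq:lower}, and its partial sums are bounded above by
\eqref{eq:upper}. Hence it converges. For any $t>1$, the sums of $\Gamma_i$
over $n<i\le tn$ and over $n/t<i\le n$ thus both tend to $2\theta\log t$.
Since $\Gamma_i$ is non-increasing,
\begin{align*}
\frac{2\theta\log t}{t-1}\le\liminf_nn\Gamma_n\le\limsup_nn\Gamma_n
\le\frac{2\theta\log t}{1-1/t}.
\end{align*}
Letting $t\downarrow1$ gives $n\Gamma_n\to2\theta$. Then $nD_n\to0$ by
\eqref{eq:descent}, and $\bd_n\to0$ by \eqref{eq:delta}. Together with the
last identity in \eqref{eq:basic}, this proves our final result.

\begin{thm}\label{thm:exact}
Let $K=\infty$. For almost every $\y$ for which \eqref{eq:H} holds, and for
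all $\eta$ and $p_0$ as in Theorem~\ref{thm:limit},
\begin{align*}
\lim_{i\to\infty}i\,(g_i-2M)=2\theta,\qquad
\lim_{i\to\infty}i\,(\|\bc_i\|-M)=\theta,\qquad
\lim_{i\to\infty}\R(\mu_i)^{-1}\y=\bl_*,
\end{align*}
where $\theta$ is given by \eqref{eq:theta}.
\end{thm}

Some comments on the scope of the theorems follow.

\begin{remm}
The constant $\theta$ depends neither on $\eta$ nor on $p_0$. If the Lasso
solution is unique and all zeros of $V$ in $\Theta$ are double, then
$\theta$ is half the sum of the moduli of the estimated line amplitudes.
\end{remm}

\begin{remm}
By Theorem~\ref{thm:uniform}, $O(\epsilon^{-1}\log\epsilon^{-1})$ iterations
give accuracy $\epsilon$ on every sufficiently fine grid. If $\theta>0$, the
factor $\epsilon^{-1}$ cannot be improved, even when the error is measured
from the optimum on the grid itself. Indeed, for fixed $i$ that error tends
to the gridless $\Gamma_i\sim2\theta/i$ as $K\to\infty$. In particular, no
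geometric rate holds uniformly over grids.
\end{remm}

\begin{remm}\label{rem:floor}
A run with $\eta=0$ in which the $|\f_i(x)|$ stay bounded away from zero
coincides with a run with a small positive $\eta$, so the theorems apply to
it. (For statements involving all grids, the lower bound must be uniform in
$K$.) For a single snapshot we have not proved the theorems with $\eta=0$
in general. The main obstacle is that zeros of the $\f_i$ destroy
\eqref{eq:semi}.
\end{remm}

\begin{remm}\label{rem:snap}
With enough snapshots no floor is needed. Let
$\bm Z\in\mathbb C^{N\times T}$ have rank $N$, and replace $\y\y^H$ in the
SPICE criterion by $\hat{\R}:=\bm Z\bm Z^H/T$. Up to an additive constant,
the criterion becomes $\tr(\bm Y^H\R^{-1}\bm Y)+\tr\R$, where
$\bm Y:=\hat{\R}^{1/2}\bm Z/\sqrt T$. This is our function $g$ for the data
$\operatorname{vec}\bm Y$ and the family $\bm I_T\otimes\A$. In both noise
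models the multipliers satisfy
\begin{align*}
\|\A(x)^H\R(\mu_i)^{-1}\bm Y\|_F
\ge\frac{\sigma_{\min}(\hat{\R})}{\tr\R(\mu_i)}
\ge\frac{\sigma_{\min}(\hat{\R})}{\sup_Kg_0}>0,
\end{align*}
so a small enough floor is never active. The map $\bm Z\mapsto\bm Y$ is a
diffeomorphism of the set of matrices of rank $N$. Hence, for $T\ge N$ and
almost every $\bm Z$, Theorem~\ref{thm:limit} holds for the unmodified
iterations, and so do Theorems~\ref{thm:uniform} and~\ref{thm:exact} under
\eqref{eq:H}.
\end{remm}

\section{Example: Spectral Lines}\label{sec:example}

Let $N\ge2$, let $t_1,\dots,t_N$ be distinct real sampling times, and take
\begin{align*}
\ba(x)=N^{-1/2}\,[e^{j\omega t_1}\ \cdots\ e^{j\omega t_N}]^T,
\qquad\omega=\omega_0+\Omega x,\quad\Omega>0,
\end{align*}
where $j^2=-1$. The vectors $\y$ with $\ba(x)^H\y=0$ for some $x$ form a set
of real dimension at most $2N-1$. The periodogram $p_0=|\A^H\y|^2$ is
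therefore a valid initialization for almost every $\y$.

Suppose that the contact set is infinite. By analyticity, $P_*=1$ for all
real $\omega$. If $\bl_*$ had two or more non-zero entries, the largest
difference between their sampling times would appear in the exponential sum
$P_*$ with a non-zero coefficient. So $\bl_*$ has exactly one non-zero
entry, of modulus $\sqrt N$. This has the following consequences.
\begin{itemize}
\item With different variances, the entries of $\bl_*$ have modulus at most
$1$, so \eqref{eq:H} always holds. All three theorems are then valid for
almost every $\y$, for every sampling pattern and every frequency band.
\item With equal variances, \eqref{eq:H} holds whenever
$M>\sqrt N\|\y\|_\infty$. Theorem~\ref{thm:limit} does not need this
condition.
\end{itemize}

Now take uniform sampling, $t_k=k$, and the full band $\omega\in[0,2\pi]$.
Then $\int_0^1P_*\,dx=|\bl_*|^2/N$, so \eqref{eq:H} implies $|\bl_*|^2<N$.
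If $\theta=0$, some Lasso solution is carried by $J$. When $\y$ has no zero
entries, \eqref{eq:kkt} then forces $|\bl_*|^2=N$ in either noise model.
Hence $\theta>0$ for almost every $\y$ satisfying \eqref{eq:H}, and the
error is of exact order $1/i$.

With equal variances, $|\bl_*|^2<N$ also means that the noise index is not a
contact point. The function $V$ is then a non-zero, non-negative
trigonometric polynomial of degree at most $N-1$, so it has at most $N-1$
distinct zeros per period. By Theorem~\ref{thm:limit}, every cluster point
of $\R(\mu_i)$ is \emph{singular}. This happens for almost every $\y$ in the
open set $\{M>\sqrt N\|\y\|_\infty\}$. For $N\ge3$ that set contains
$\y=[1\ \ 1\ \ {-1}\ \ 0\ \cdots\ 0]^T$, since $\bl=\sqrt{N/5}\,\y$ is dual
feasible and has value $3\sqrt{N/5}>\sqrt N$. Non-singularity of the limit
can therefore not be assumed on the continuum. The vector
$\R(\mu_i)^{-1}\y$ converges nevertheless, by Theorem~\ref{thm:exact}.

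\section{Conclusion}\label{sec:conclusion}

With an arbitrarily small floor on their multipliers, the SPICE iterations
solve the off-the-grid Lasso problems for almost all data. For spectral
lines with finitely many contact points, refining the grid does not increase
our bound on the number of iterations, and the leading term of the error on
the continuum is explicit.

It remains open whether the floor can be removed for a single snapshot, and
whether the null set of data is really exceptional. The constant in
Theorem~\ref{thm:uniform} comes partly from compactness arguments, and an
explicit bound on it would also be of interest.

\appendix[Proof of Lemma~\ref{lem:generic}]

We use Sard's theorem: the critical values of a $C^\infty$ map from a
manifold to $\mathbb C^N$ form a null set. Its use to obtain generic
optimality conditions is classical; see \cite{SR}, and \cite{BDL} for the
semi-algebraic case. The exceptional set consists of $\y=0$ and the critical
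values of the countably many maps introduced below. None of these maps
depends on $\y$.

\emph{Part (a).} Partition $X$ into the relatively open faces of $\Theta$,
including its interior and its vertices, and the points of $J$. At any
point, the components of $\cD$ span the derivatives along the piece that
contains the point. For each finite list of pieces $F_k$, define
\begin{align*}
\mathcal N:=\prod_k\big(F_k\times(\mathbb C^r\setminus\{0\})\big),\qquad
\Psi:\mathcal N\to\mathbb C^N,\quad\Psi:=\sum_k\A(x_k)\bu_k.
\end{align*}
After zero terms are dropped, the hypotheses of (a) say that $\bd$ is
orthogonal to the range of $d\Psi$ at a preimage of $\y$. Since $\y$ is a
regular value, $\bd=0$.

\emph{Part (b).} Let $\ell:=\sum_k|\bu_k|$, a smooth function on
$\mathcal N$. If $\bl$ is stationary, Carath\'eodory's theorem gives
$\y=\sum_k\A(x_k)\bu_k$ with $\bu_k=m_k\f_\bl(x_k)$, $m_k>0$,
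$P_\bl(x_k)=1$ and $\cD P_\bl(x_k)=0$. At this point of $\mathcal N$ we have
$\f_\bl(x_k)=\bu_k/|\bu_k|$ and $\ip{\bu_k}{\cD\f_\bl(x_k)}=0$, and
therefore
\begin{align*}
\ell=\ip{\y}{\bl},\qquad d\ell=\ip{\bl}{d\Psi}.
\end{align*}
Given two triples $(\mathcal N,\Psi,\ell)$ and $(\mathcal N',\Psi',\ell')$,
let $W$ be the set of pairs of regular points at which $\Psi=\Psi'$. It is a
manifold, and $\Psi:W\to\mathbb C^N$ is a submersion. Let $W_0$ be the
hypersurface of $W$ on which $\ell-\ell'$ vanishes and has non-zero
differential. We exclude the critical values of $\Psi|_{W_0}$.

Suppose that $\bl\ne\bl'$ are stationary and have the same value. They give
a point of some $W$ above $\y$ at which $\ell=\ell'$ and
$d(\ell-\ell')=\ip{\bl-\bl'}{d\Psi}\ne0$. This point lies in $W_0$, and
$d\Psi$ maps the tangent space of $W_0$ there into $(\bl-\bl')^\perp$. So
$\y$ is a critical value of $\Psi|_{W_0}$, which has been excluded.

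\emph{Part (c).} A \emph{pattern} is a finite list of points $x_k$, each of
which is a fixed element of $J$, a fixed endpoint of $\Theta$, or a variable
in $(0,1)$, together with a positive integer $\nu_k$ for each point in
$\Theta$. There are countably many patterns. For each one, the equations
\begin{align}\label{eq:pattern}
P_\bl(x_k)=1\ \text{ for all }k,\qquad
P_\bl^{(l)}(x_k)=0\ \text{ for }x_k\in\Theta,\ 1\le l<\nu_k,
\end{align}
define a real analytic set in $\bl$ and the variable points. Here $(l)$
denotes the $l$-th derivative in $x$. Every real analytic set is a countable
union of analytic submanifolds \cite{Whitney}. For each such submanifold $W$
and each subset $I$ of the indices, we exclude the critical values of
\begin{align*}
\Phi:W\times\mathbb R^I\to\mathbb C^N,\qquad
\Phi:=\sum_{k\in I}m_k\G(x_k)\bl.
\end{align*}

Take the pattern formed by all the contact points of $\bl_*$, with their
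exact orders, and a submanifold $W$ containing $(\bl_*,(x_k))$. Let
$(\bw,(\xi_k))$ be tangent to $W$ there, with $\xi_k=0$ at the fixed points,
and put $\phi(x):=\ip{\bw}{\G(x)\bl_*}$. Differentiating \eqref{eq:pattern}
gives $\phi(x_k)=0$ for $x_k\in J$, and
\begin{align*}
2\phi^{(l)}(x_k)+P_*^{(l+1)}(x_k)\,\xi_k=0
\qquad(x_k\in\Theta,\ 0\le l<\nu_k).
\end{align*}
At an endpoint, $\phi$ thus vanishes to order at least $\nu_k$. At an
interior point it vanishes to order at least $\nu_k-1\ge1$, and the equation
with $l=\nu_k-1$ determines $\xi_k$ from $\bw$. Hence
$(\bw,(\xi_k))\mapsto\bw$ maps the tangent space of $W$ injectively into
$L^\perp$.

Now let $\y=\sum_km_k\bb_k$ with $m_k\ge0$; such a representation exists by
\eqref{eq:kkt}. Put $I:=\{k:m_k>0\}$. Since $\y$ is a regular value of
$\Phi$,
\begin{align*}
2N\le\dim W+\dim\operatorname{span}\{\bb_k:k\in I\}
\le\dim L^\perp+\dim L=2N.
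\end{align*}
Equality holds throughout. So the $\bb_k$ with $k\in I$ span $L$. Also, every
$\bw\in L^\perp$ comes from a tangent vector of $W$, and therefore has the
stated orders of vanishing. This completes the proof.

\end{document}
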